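# A SHARP ASYMPTOTIC LAW FOR THE POD EIGENVALUES OF BILINEAR ELLIPTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear elliptic equation in dimension $d\in\{2,3\}$ is studied, in which the control is a combination of $N$ bounded shape functions. The eigenvalues $\lambda_\ell$ of the proper orthogonal decomposition (POD) of its states are shown to satisfy
$$\liminf_{\ell\to\infty}\frac{\log(1/\lambda_\ell)}{\ell^{1/N}\log \ell}\ \ge\ \frac{4\,(N!)^{1/N}}{dN}.$$
If the diffusion coefficient is constant on some ball, then the limit exists and equals this constant for almost all shape functions and sources, in a Gaussian sense and in the sense of prevalence. For arbitrary data, a basis computed on any box of coercive controls attains the Kolmogorov width, up to an exponent $1-o(1)$, on every other such box. This gives an a-priori rate for the nonlinear optimal control problem, provided its solution is unique and the cost grows quadratically there. Neither adjoint snapshots nor knowledge of the optimal control is required.

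*Key words and phrases.* Optimal control, bilinear elliptic equation, proper orthogonal decomposition, a-priori error estimates, Kolmogorov width, Fredholm determinant.

## 1. Introduction

The control or identification of a reaction coefficient leads to problems of the form
$$\min_{y,\,u} J(y,u)\quad\text{s.t.}\quad -\nabla\cdot(\kappa\nabla y)+\Big(\sum_{i=1}^N u_ib_i\Big)y=f\ \text{ in }\Omega\subset\mathbb R^d. \tag{1.1}$$
In a POD approach the states $y(u)$ are collected for $u$ in a box $\mathcal D\subset\mathbb R^N$. The equation is then projected onto the first $\ell$ eigenfunctions of their correlation operator, whose eigenvalues we denote by $\lambda_1\ge\lambda_2\ge\dots$.

Kahlbacher and Volkwein [12] use such a basis in an inexact sequential quadratic programming (SQP) method. They increase $\ell$ until the a-posteriori estimator of [19] is small, because an a-priori theory is missing. The estimates of [10], for instance, concern linear-quadratic problems and a basis built from the optimal solution. Two questions remain. How large must $\ell$ be? And what happens if the optimal control lies outside $\mathcal D$?

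We answer both questions asymptotically, for fixed $N$, bounded $b_i$ and $d\in\{2,3\}$. Set
$$\gamma=\frac{2\,(N!)^{1/N}}{dN}.$$
Our main result, Theorem 4.1, is the law
$$\lambda_\ell=\exp\big(-(2\gamma+o(1))\,\ell^{1/N}\log\ell\big). \tag{1.2}$$
It holds for almost all $(b_1,\dots,b_N,f)$ if $\kappa$ is constant on some ball, as it is in [12]. The constant does not depend on the domain, the coefficients or the box. The upper bound in (1.2) holds for all data. We do not claim equality for particular data, such as unperturbed step functions.

The second question is answered for all data by Theorem 3.2. On every compact set of controls for which the equation is coercive, the POD Galerkin error is at most $\lambda_{\ell+1}^{1/2-o(1)}$, however small or distant $\mathcal D$ is. Corollary 3.3 gives the same bound for the optimal control, under uniqueness and quadratic growth. The $o(1)$ terms depend on the data and on the sets involved.

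Let us compare this with earlier work. For $N$ affine parameters the standard bound for Kolmogorov widths is $C\exp(-c\ell^{1/N})$, with $c$ depending on the parameter set; see [2, 7] and the recent account [13]. Bachmayr and Cohen [2] improve the exponent for certain piecewise constant diffusion coefficients. A-priori POD estimates for one parameter are given in [9]. These are upper bounds on the sampled parameter set. Exact asymptotics are known for whole classes of holomorphic functions [15], but they give no lower bound for the solutions of a given equation. We know of no earlier result that determines the decay for (1.1) with several parameters.

Our upper bounds use the fact that $y(u)$ is a quotient of entire functions of finite order. For $N=1$ this mechanism is familiar from superlinear convergence of Krylov methods [14, 20], and meromorphy is exploited in rational model reduction [16]. Extrapolation of entire functions is studied in [3].

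The main work is the lower bound with the same constant, and it borrows three ideas. The passage from one extremal example to generic data is in the spirit of Christiansen's work on resonances [5]. Potentials with one-sided angular frequencies appear in [6]. The duality between powers of linear forms and multiple points is classical [8].

Section 2 introduces the control problem and the entire functions attached to it. Section 3 contains the a-priori estimates, and Section 4 establishes (1.2). The longer proofs are collected in the Appendix.

## 2. Optimal control of the bilinear equation

**2.1. The state equation.** Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$. We set $H=L^2(\Omega)$ and $V=H^1(\Omega)$, and complexify these spaces when necessary. The data are
$$\kappa\in L^\infty(\Omega),\quad \kappa\ge\underline\kappa>0,\quad \eta>0,\quad b\in L^\infty(\Omega)^N,\quad f\in H,\quad g\in L^2(\Gamma).$$
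They are real unless stated otherwise. For $u\in\mathbb C^N$ we write $u\cdot b=\sum_iu_ib_i$ and $|u|=\max_i|u_i|$. The state $y=y(u)\in V$ solves
$$\int_\Omega\kappa\nabla y\cdot\nabla\varphi+(u\cdot b)\,y\varphi\,dx+\eta\int_\Gamma y\varphi\,ds=\int_\Omega f\varphi\,dx+\int_\Gamma g\varphi\,ds\quad\text{for all }\varphi\in V. \tag{2.1}$$
Let $\mathcal U$ be the set of real $u$ for which the left-hand side is coercive on $V$. It is open and contains every $u$ with $u\cdot b\ge0$. A *box* is a product of $N$ compact intervals of positive length.

Let $G:H\to V$ be the solution operator for $u=0$ and $g=0$. By the min-max principle, its singular values as an operator on $H$ satisfy $s_j(G)\le Cj^{-2/d}$. Equation (2.1) reads
$$(I+K(u))\,y(u)=y(0),\qquad K(u)v=G\big((u\cdot b)v\big).$$

**2.2. An entire multiple of the state.** For a Hilbert-Schmidt operator $K$ with eigenvalues $z_j$, put
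$$\det\nolimits_2(I+K)=\prod_j(1+z_j)e^{-z_j},\qquad \operatorname{Adj}(K)=\det\nolimits_2(I+K)\,(I+K)^{-1}.$$
The following consequences of the classical theory are derived in the Appendix.

**Lemma 2.1.** *Both maps extend holomorphically to all Hilbert-Schmidt operators and are bounded on bounded sets. Moreover:*

1) *If $\rho\ge2$ and $s_j(K)\le\rho j^{-2/d}$ for all $j$, then both are bounded in norm by $\exp(C\rho^{d/2}\log\rho)$.*
2) *If $E$ has rank at most $M$ and trace zero, then $\det_2(I+K+zE)$ and $\operatorname{Adj}(K+zE)$ are polynomials in $z$ of degree at most $M$.*

We define
$$D(u)=\det\nolimits_2(I+K(u)),\qquad Y(u)=\operatorname{Adj}(K(u))\,y(0)=\sum_{\nu\in\mathbb N_0^N}Y_\nu u^\nu .$$
Then $D(0)=1$. On $\mathcal U$ we have $D\ne0$ and $y=Y/D$. The coefficient $Y_\nu$ is linear in $(f,g)$ and is a homogeneous polynomial of degree $|\nu|=\sum_i\nu_i$ in $b$. These definitions also make sense for complex $b$ and $f$. For $k\ge2$ let
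$$n_k=\binom{k+N}{N},\qquad R_k=\Big(\frac{k}{\log k}\Big)^{2/d}.$$

**Proposition 2.2.** *The map $Y:\mathbb C^N\to V$ is entire, and*
$$\|Y_\nu\|_V\le e^{Ck}R_k^{-|\nu|}\quad\text{for all $\nu$ and all }k\ge2. \tag{2.2}$$
*For every $\rho>0$ there is a constant $C_\rho$ with*
$$\sup_{|u|\le\rho}\Big\|Y(u)-\sum_{|\nu|\le k}Y_\nu u^\nu\Big\|_V\le C_\rho^kR_k^{-k}. \tag{2.3}$$

*Proof.* Lemma 2.1 bounds $|D|$ and $\|Y\|_H$ by $e^{Ck}$ for $|u|\le R_k$. The identity $Y=D\,y(0)-G((u\cdot b)Y)$ transfers this bound and the holomorphy to $V$. Cauchy's estimate gives (2.2). Summation gives (2.3) when $R_k\ge2\rho$, and the remaining $k$ are covered by enlarging $C_\rho$. □

**2.3. The optimal control problem.** Let $\Omega_m\subset\Omega$ be measurable, $y_d\in L^2(\Omega_m)$, $\sigma>0$ and $u_a\ge0$. As in [12] we consider
$$\min_{u\in U_{ad}}\hat J(u)=\frac12\|y(u)-y_d\|_{L^2(\Omega_m)}^2+\frac\sigma2\|u\cdot b\|_H^2, \tag{P}$$
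where $U_{ad}=\{u\in\mathbb R^N: u\cdot b\ge u_a\text{ a.e.}\}\subset\mathcal U$. Whenever (P) is discussed, the $b_i$ are linearly independent and $U_{ad}\neq\emptyset$.

## 3. The POD Galerkin discretization

**3.1. The POD method.** Fix a box $\mathcal D\subset\mathcal U$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of
$$\mathcal R\psi=\int_{\mathcal D}\langle y(u),\psi\rangle_V\,y(u)\,du .$$
Let $V^\ell$ be spanned by the first $\ell$ eigenfunctions, and let $\mathcal P^\ell$ be the orthogonal projection of $V$ onto $V^\ell$. Among all orthogonal projections of rank at most $\ell$, it minimizes the error in $L^2(\mathcal D;V)$. The minimum is
$$\varepsilon_\ell=\|(I-\mathcal P^\ell)y\|_{L^2(\mathcal D;V)}=\Big(\sum_{i>\ell}\lambda_i\Big)^{1/2}.$$
The next lemma, proved in the Appendix, carries a projection error from $\mathcal D$ to any bounded set.

**Lemma 3.1.** *For every box $\mathcal D\subset\mathcal U$ and every $\rho>0$ there is a constant $C$ such that all orthogonal projections $\mathcal P$ in $V$ and all $k\ge2$ satisfy*
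$$\sup_{|u|\le\rho}\|(I-\mathcal P)Y(u)\|_V\le C^k\big(\|(I-\mathcal P)y\|_{L^2(\mathcal D;V)}+R_k^{-k}\big). \tag{3.1}$$
*In particular, if $\|(I-\mathcal P)y\|_{L^2(\mathcal D;V)}\le\varepsilon\le e^{-3}$, then the left-hand side is at most $\varepsilon^{1-C/\log\log(1/\varepsilon)}$.*

The proof also gives (3.1) with the root mean square over an equidistant grid in $\mathcal D$ that has more than $k$ points per direction. Such grids are used for the snapshots in [12].

**3.2. POD Galerkin scheme for the state equation.** Let $y^\ell(u)\in V^\ell$ be the Galerkin solution of (2.1). For compact $\mathcal K\subset\mathcal U$ we compare its error with the Kolmogorov width:
$$E_\ell(\mathcal K)=\sup_{u\in\mathcal K}\|y(u)-y^\ell(u)\|_V,\qquad d_\ell(\mathcal K)=\inf_{\dim W\le\ell}\ \sup_{u\in\mathcal K}\operatorname{dist}_V(y(u),W).$$
If $\varepsilon_\ell=0$ for some $\ell$, then letting $k\to\infty$ in (3.1) shows that $y^\ell=y$ on $\mathcal U$. We exclude this case for the rest of Section 3.

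**Theorem 3.2.** *Let $\mathcal D\subset\mathcal U$ be any box and $\mathcal K\subset\mathcal U$ any compact set.*

1) *We have $\varepsilon_\ell\le\exp\big(-(\gamma-o(1))\,\ell^{1/N}\log\ell\big)$.*
2) *There is a constant $C$ such that $E_\ell(\mathcal K)\le\varepsilon_\ell^{\,1-C/\log\ell}$ for large $\ell$. The same bound holds on $\mathcal K$ for the first and second derivatives of $y-y^\ell$ with respect to $u$.*
3) *If $\mathcal K$ has interior points, then, as $\ell\to\infty$,*
$$\log E_\ell(\mathcal K)\sim\log d_\ell(\mathcal K)\sim\log\varepsilon_\ell\sim\tfrac12\log\lambda_{\ell+1}.$$

*Proof.* 1) Since $|D|$ is bounded below on $\mathcal D$, estimate (2.3) gives $\varepsilon_{n_k}\le C^kR_k^{-k}$. Take the largest $k$ with $n_k\le\ell$. Then $k\sim(N!\,\ell)^{1/N}$ and $k\log R_k\sim\gamma\ell^{1/N}\log\ell$.

2) On a complex neighborhood of $\mathcal K$, the real part of the sesquilinear form associated with (2.1) is uniformly coercive and $|D|$ is bounded below. There $y^\ell$ is holomorphic, and Céa's lemma gives $\|y-y^\ell\|_V\le C\|(I-\mathcal P^\ell)Y\|_V$. We apply Lemma 3.1 and note that $\log\log(1/\varepsilon_\ell)\ge N^{-1}\log\ell$ for large $\ell$, by 1). Cauchy's estimate gives the bound for the derivatives.

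3) We have $d_\ell(\mathcal K)\le E_\ell(\mathcal K)\le\varepsilon_\ell^{1-o(1)}$. Conversely, apply Lemma 3.1 to a box inside $\mathcal K$ and to a nearly optimal space for $d_\ell(\mathcal K)$, with $\rho$ so large that the polydisc contains $\mathcal D$. The optimality of POD gives $\varepsilon_\ell\le d_\ell(\mathcal K)^{1-o(1)}$. Finally,
$$\lambda_{\ell+1}\le\varepsilon_\ell^2\le n_k\lambda_{\ell+1}+\varepsilon_{n_k}^2 .$$
For $k=\lceil\log(1/\lambda_{\ell+1})\rceil$ and large $\ell$, the last term is at most $\lambda_{\ell+1}$, while $n_k\le(k+1)^N$. □

**3.3. Convergence of the suboptimal controls.** Let $\hat J^\ell$ be obtained from $\hat J$ by replacing $y$ with $y^\ell$.

**Corollary 3.3.** *Suppose that* (P) *has a unique global solution $u^*$, and that $\hat J(u)\ge\hat J(u^*)+c|u-u^*|^2$ for some $c>0$ and all $u\in U_{ad}$ near $u^*$. Let the basis be computed on any box $\mathcal D\subset\mathcal U$. Then, for large $\ell$, every global minimizer $u^\ell$ of $\hat J^\ell$ on $U_{ad}$ satisfies*
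$$|u^\ell-u^*|\le\varepsilon_\ell^{\,1-C/\log\ell}\le\exp\big(-(\gamma-o(1))\,\ell^{1/N}\log\ell\big).$$

*Proof.* We have $\frac\sigma2\|u^\ell\cdot b\|_H^2\le\hat J^\ell(u^*)\le C$. Hence $u^*$ and all $u^\ell$ lie in a compact convex set $\mathcal K\subset U_{ad}$. By uniqueness and compactness, the growth condition holds on all of $\mathcal K$ with a smaller $c$. Therefore
$$c|u^\ell-u^*|^2\le(\hat J-\hat J^\ell)(u^\ell)-(\hat J-\hat J^\ell)(u^*)\le C\,|u^\ell-u^*|\,\sup_{\mathcal K}|\nabla(\hat J-\hat J^\ell)| ,$$
and Theorem 3.2 applies. □

**Remark 3.4.** An SQP step in the control variables uses the gradient and the Hessian of $\hat J$. By Theorem 3.2, the POD model reproduces these and the state on $\mathcal K$ to a tolerance $e^{-T}$ with
$$\ell=\frac{1+o(1)}{N!}\Big(\frac{d\,T}{2\log T}\Big)^N\qquad(T\to\infty)$$
basis functions. If (1.2) holds and $\mathcal K$ has interior points, no linear space approximates the states to this tolerance with asymptotically fewer. ◊

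## 4. The asymptotic law

**4.1. Statement of the result.** In this section $\kappa$ is constant on an open ball $B$ with $\overline B\subset\Omega$.

**Theorem 4.1.** *Fix $\bar b\in L^\infty(\Omega)^N$, $\bar f\in H$ and $g\in L^2(\Gamma)$.*

1) *Let $Z$ be a centered Gaussian random element of $C(\overline\Omega)^{N+1}$. Assume that, for some $s\in\mathbb N$, its Cameron-Martin norm satisfies*
$$\|h\|_{CM}\le C\|h\|_{C^s}\quad\text{for all }h\in C_c^\infty(B)^{N+1}.$$
*Let $(b,f)=(\bar b,\bar f)+Z$. Then almost surely, for every box $\mathcal D\subset\mathcal U$,*
$$\lim_{\ell\to\infty}\frac{\log(1/\lambda_\ell)}{\ell^{1/N}\log\ell}=2\gamma,\qquad\lim_{\ell\to\infty}\frac{\log(1/d_\ell(\mathcal D))}{\ell^{1/N}\log\ell}=\gamma. \tag{4.1}$$
2) *There is a random element $Z$ of a compact subset of $C^\infty(\overline\Omega)^{N+1}$, supported in $\overline B$ and not depending on $(\bar b,\bar f,g)$, with the following property. For each $t\ne0$, the same conclusion holds almost surely for $(b,f)=(\bar b,\bar f)+tZ$.*

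Part 1) covers independent Matérn fields, whose Cameron-Martin spaces are Sobolev spaces. Part 2) says that (4.1) is prevalent in the sense of [11]. In particular, any data can be made to obey (4.1) by an arbitrarily small smooth change inside $B$.

**4.2. Reduction to one example for each degree.** Let $X_k:\mathbb C^{n_k}\to H$ be the operator with columns $R_k^{|\nu|}Y_\nu$, $|\nu|\le k$. By (2.2), $\|X_k\|\le e^{Ck}$. The next proposition shows that, on the scale $k^k$, almost all singular values of $X_k$ can be as large as this bound permits.

**Proposition 4.2.** *Let $\delta\in(0,1)$ and $s\in\mathbb N$. For every large $k$ there are complex data $h=(b,f)\in C_c^\infty(B)^{N+1}$ with $\|h\|_{C^s}\le1$ such that, for $g=0$, at least $(1-\delta)n_k$ singular values of $X_k$ are at least $k^{-\delta k}$.*

To deduce the theorem we use two classical inequalities for a complex polynomial $P$ of degree $q\geq1$; see [17, Chapter 5].

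- Bernstein's inequality states that $|P(\mathrm i)|\le(1+\sqrt2)^q\max_{[-1,1]}|P|$.
- Pólya's inequality states that, for monic $P$, the set $\{t\in\mathbb R:|P(t)|\le\tau^q\}$ has measure at most $4\tau$.

*Proof of Theorem 4.1.* By Theorem 3.2 it suffices to bound $\varepsilon_\ell$ from below. Fix $\delta<1/4$, and write $n=n_k$ and $n'=\lceil(1-\delta)n\rceil$.

*Step 1: a polynomial in the data.* Take $h$ from Proposition 4.2, and let $e_1,\dots,e_{n'}$ be leading left singular vectors of the corresponding $X_k$. By the Cauchy-Binet formula there is a set $\mathcal I$ of $n'$ multi-indices such that
$$\Delta(b,f,g)=\det\big(\langle R_k^{|\nu|}Y_\nu(b,f,g),e_i\rangle_H\big)_{\nu\in\mathcal I,\ i\le n'}$$
satisfies $|\Delta(h,0)|\ge2^{-n}k^{-\delta kn}$. The function $\Delta$ is a homogeneous polynomial of degree $q\le n(k+1)$. Bernstein's inequality, applied to $t\mapsto\Delta(\operatorname{Re}h+t\operatorname{Im}h,0)$, gives real data $h_k$ with
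$$\|h_k\|_{C^s}\le2,\qquad|\Delta(h_k,0)|\ge C^{-kn}k^{-\delta kn}. \tag{4.2}$$
On every affine line with direction $(h_k,0)$, the function $\Delta$ is a polynomial of degree $q$ with leading coefficient $\Delta(h_k,0)$.

*Step 2: random data.* In case 1) we can write $Z=\xi h_k/\|h_k\|_{CM}+Z'$, where $\xi$ is standard normal and independent of $Z'$; see [4]. Condition on $Z'$ and use Pólya's inequality with $\tau=(\log k)^{-4}$. For large $k$ we obtain
$$|\Delta(b,f,g)|\ge k^{-2\delta kn} \tag{4.3}$$
outside an event of probability at most $2(\log k)^{-4}$. These probabilities are summable along $k_j=\lceil e^{\sqrt j}\rceil$. By the Borel-Cantelli lemma, almost surely (4.3) holds for $k=k_j$ and all large $j$.

In case 2) choose $\delta_j\downarrow0$ and $s_j\uparrow\infty$ so slowly that (4.2) is available for $(k_j,\delta_j,s_j)$ when $j\ge j_0$. Put
$$Z=\sum_{j\ge j_0}j^{-2}\xi_jh_{k_j},$$
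with independent $\xi_j$ uniformly distributed on $[-1,1]$. The series converges in every $C^s$, uniformly in the $\xi_j$, so its range is compact. Condition on all variables except $\xi_j$ and argue as before. Since $j\le\log^2k_j$, the additional factor $|tj^{-2}|^q$ is harmless. Again (4.3) holds almost surely for all large $j$, now with a determinant of size $n'\ge(1-\delta)n$.

*Step 3: the POD error.* Let (4.3) hold and put $\ell=\lfloor(1-2\sqrt\delta)n\rfloor$. Then $n'-\ell\ge\sqrt\delta\,n$ and
$$|\Delta|\le e^{Ckn}\,s_{\ell+1}(X_k)^{n'-\ell}.$$
Thus $s_{\ell+1}(X_k)\ge k^{-3\sqrt\delta\,k}$ for large $k$. On the other hand, for any box $\mathcal D$, Cauchy's estimate gives
$$s_{\ell+1}(X_k)\le\|(I-\mathcal P^\ell)X_k\|\le\sqrt n\,R_k^k\sup_{|u|\le1}\|(I-\mathcal P^\ell)Y(u)\|_V .$$
Lemma 3.1 now shows that $\varepsilon_\ell>0$ and
$$\log(1/\varepsilon_\ell)\le\big(2/d+3\sqrt\delta+o(1)\big)\,k\log k .$$
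Since $\varepsilon_\ell$ is monotone and $k_{j+1}/k_j\to1$, we conclude that
$$\limsup_{\ell\to\infty}\frac{\log(1/\varepsilon_\ell)}{\ell^{1/N}\log\ell}\le\Big(\frac2d+3\sqrt\delta\Big)\frac{(N!)^{1/N}}{N(1-2\sqrt\delta)^{1/N}}.$$
Let $\delta\to0$ along a sequence. □

**4.3. Construction of the examples.** The construction has two parts. Finitely many cells produce high powers of affine functions of $u$, at a loss of about $R_k^{-1}$ per degree. Oscillating coefficients then multiply these powers by all monomials of degree at most $m$. The second part loses a larger power of $k$ per degree, which is affordable because $m/k$ is small.

We divide (2.1) by a constant so that $\kappa=1$ on $B$. This rescales $(b,f)$ by a constant and does not affect Proposition 4.2. Let $\Phi$ denote the fundamental solution of $-\Delta$, and also convolution with it. Let $\mathbb B$ be the unit ball in $\mathbb R^d$ and $S=\{2\le|\xi|\le3\}$. The words *even* and *odd* refer to the coordinate $\xi_1$.

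**Lemma 4.3.** *There is a real even function $\beta\in C_c^\infty(\mathbb B)$ with $\int\beta=0$ and the following property. Fix $s\in\mathbb N$. For all large $k$ and $0\le m\le k$ there are $\xi^*\in S$ and an odd $\phi\in C_c^\infty(\mathbb B)$ such that $\|\phi\|_{C^s}\le(C\log k)^k$ and*
$$\big(\Phi(I+t\beta\Phi)^{-1}\phi\big)(\xi^*)=(1+t/R_k)^{k-m}+O(t^{k+1})\quad\text{as }t\to0.$$

Fix an integer $L>N$. Put $\mathcal A=\{1,\dots,L\}^N$ and $m=N\lfloor k/L\rfloor$, and choose distinct points $x_\alpha\in B$ for $\alpha\in\mathcal A$. For small $r>0$ define data supported in the *cells* $x_\alpha+r\mathbb B$ by
$$b^0(x)=r^{-2}\sum_{\alpha\in\mathcal A}\alpha\,\beta\Big(\frac{x-x_\alpha}r\Big),\qquad f(x)=r^{-2}\sum_{\alpha\in\mathcal A}\phi\Big(\frac{x-x_\alpha}r\Big),\qquad g=0.$$
Let $y^0$, $D^0$ and $Y^0$ belong to these data. Given probability measures $\pi_\mu$ on $\mathbb B$, indexed by $\mu\in\mathbb N_0^N$ with $|\mu|\le m$, set
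$$F_{\alpha,\mu}(w)=w^\mu\int Y^0(R_kw)\big(x_\alpha+r\xi^*+r^2\zeta\big)\,d\pi_\mu(\zeta),\qquad w\in\mathbb C^N. \tag{4.4}$$
Let $\mathbf F$ be the matrix whose row $(\alpha,\mu)$ lists the Taylor coefficients of $F_{\alpha,\mu}$ of degree at most $k$.

**Lemma 4.4.** *Fix $L$, $s$ and $\delta>0$, and let $r_0>0$ be sufficiently small, independently of $k$. For all large $k$ and every choice of the $\pi_\mu$, there is $r\in[r_0/4,r_0/2]$ such that at least $(1-\delta)n_k$ singular values of $\mathbf F$ are at least $k^{-\delta k}$.*

Both lemmas are proved in the Appendix. There we also obtain Proposition 4.2, by realizing the functions (4.4) as linear functionals of a single $Y$.

## Appendix

We write $k^{o(k)}$ for a factor whose logarithm is $o(k\log k)$ when all other parameters are fixed, and we read $k^{o(kn)}$ in the same way.

We use the two-constants theorem in the following form. Let $\mathcal O\subset\mathbb C^p$ be open and connected, let $\mathcal C\subset\mathcal O$ be compact, and let $c>0$. Then there are $C$ and $\theta\in(0,1)$ such that
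$$\sup_{\mathcal C}|v|\le C\big(\sup_E|v|\big)^\theta\big(\sup_{\mathcal O}|v|\big)^{1-\theta} \tag{A.1}$$
for all bounded holomorphic $v$ on $\mathcal O$ and all $E\subset\mathcal C\cap\mathbb R^p$ of Lebesgue measure at least $c$. The step from $E$ to a real ball is [1, Theorem 4]. The classical one-variable theorem, applied along a chain of discs, then gives (A.1).

**Proof of Lemma 2.1.** By [18, Chapter 9], $\det_2(I+K)$ is holomorphic in $K$ and bounded by $\exp(\|K\|_{HS}^2/2)$. It vanishes exactly when $I+K$ is not invertible. For $E$ of finite rank and invertible $I+K$,
$$\det\nolimits_2(I+K+E)=\det\nolimits_2(I+K)\,\det\big(I+(I+K)^{-1}E\big)\,e^{-\operatorname{tr}E}.$$
Taking $E=\langle\cdot,\psi\rangle\varphi$ with unit vectors $\varphi,\psi$, we find
$$\langle\operatorname{Adj}(K)\varphi,\psi\rangle=e^{\langle\varphi,\psi\rangle}\det\nolimits_2(I+K+E)-\det\nolimits_2(I+K). \tag{A.2}$$
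These two formulas give the holomorphic extension, its boundedness and part 2).

For 1), Weyl's inequality yields $|z_j|\le(s_1\cdots s_j)^{1/j}\le e\rho j^{-2/d}$. Moreover,
$$\log|(1+z)e^{-z}|\le\min(2|z|,|z|^2/2).$$
Splitting the sum over $j$ at $\rho^{d/2}$ gives the bound for the determinant. The operator $K+E$ in (A.2) satisfies the hypothesis with $2\rho$, so the bound for $\operatorname{Adj}$ follows. □

**Proof of Lemma 3.1.** We first show that polynomials $P$ of degree at most $k$ satisfy
$$\sup_{|u|\le\rho}|P(u)|\le C^k\|P\|_{L^2(\mathcal D)}. \tag{A.3}$$
Let $N=1$. An equidistant grid of $q>k$ points contains $\lfloor q/(k+1)\rfloor$ disjoint subgrids, each with $k+1$ points and spacing at least $c/k$. On one of them the sum of $|P|^2$ is at most $2(k+1)$ times the mean over the full grid. For $|u|\le\rho$, its Lagrange polynomials are bounded by
$$\frac{C^k}{(c/k)^k\,i!\,(k-i)!}\le \tilde C^k,\qquad 0\le i\le k. \tag{A.4}$$
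This proves (A.3) for the root mean square over the grid, and $q\to\infty$ gives (A.3) itself. For $N>1$ apply this in each variable. By duality, (A.3) holds for $V$-valued polynomials.

Now apply (A.3) to the Taylor polynomial of $(I-\mathcal P)Y$. Together with (2.3) and $Y=Dy$, this gives (3.1). For the last claim put $T=\log(1/\varepsilon)$ and $k=\lceil C'T/\log T\rceil$, with $C'$ so large that $R_k^{-k}\le\varepsilon$. □

**Proof of Lemma 4.3.** Put $\omega_i=4\cdot2^{(i-1)/d}$ and $Q(\xi)=\sum_{i=1}^d\omega_i^2\xi_i^2$. Choose an even $\beta\in C_c^\infty(\mathbb B)$ with integral zero that equals $1-Q$ for $|\xi|\le3/4$.

Let $W$ be the completion of the odd test functions on $\mathbb R^d$ in the norm $\|\nabla v\|_{L^2}$. Poincaré's inequality for odd functions gives $W\subset H^1_{loc}$. The operator $Tv=\Phi(\beta v)$ satisfies $\langle Tv,v'\rangle_W=\int\beta vv'$, so it is compact and self-adjoint on $W$.

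*Step 1: separated eigenvalues.* For $j\in\mathbb N_0^d$ with $j_1$ odd, set $\Lambda=\sum_i\omega_i(2j_i+1)$. A product $\psi$ of scaled Hermite functions of orders $j_i$ is odd and solves
$$-\Delta\psi=\Lambda^2(1-Q)\psi,\qquad\|\psi\|_{L^2}=1.$$
Let $\chi$ be a cutoff supported in $\{|\xi|\ge1/3\}$, where $Q\ge16/9$. Testing with $\chi^2\psi$ gives
$$\|\nabla(\chi\psi)\|^2+\tfrac79\Lambda^2\|\chi\psi\|^2\le\|\psi\nabla\chi\|^2.$$
Iteration with nested cutoffs shows that $\|\psi\|_{H^1(|\xi|>1/2)}=O(\Lambda^{-p})$ for every $p$. Cut $\psi$ off radially between $|\xi|=1/2$ and $|\xi|=3/4$. The resulting function $\tilde\psi$ satisfies
$$\|\tilde\psi\|_W\ge c,\qquad\|(T-\Lambda^{-2})\tilde\psi\|_W=O(\Lambda^{-p}).$$
Hence $T$ has an eigenvalue within $O(\Lambda^{-p})$ of $\Lambda^{-2}$.

Choose $2k+2$ such indices $j$, with all entries comparable to $k^{1/d}$. The difference of two of the numbers $\Lambda$ is a nonzero algebraic integer in $\mathbb Q(2^{1/d})$, and its conjugates are $O(k^{1/d})$. Its norm is a nonzero integer, so its modulus is at least $ck^{-(d-1)/d}$. We obtain $2k+2$ eigenvalues $\tau_i$ of $T$ such that the numbers $a_i=k^{2/d}\tau_i$ satisfy
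$$c\le a_i\le C,\qquad|a_i-a_{i'}|\ge c/k\quad\text{for }i\ne i'. \tag{A.5}$$

*Step 2: an observation point.* Let $v_i=\tau_i^{-1}\Phi(\beta v_i)$ be eigenfunctions with $\|v_i\|_{L^2(\mathbb B)}=1$. They are smooth and satisfy $|\Delta v_i|\le Ck|v_i|$. Elliptic regularity gives $\|\beta v_i\|_{C^s}\le k^C$. They also extend holomorphically to a fixed complex neighborhood of $S$, where they are bounded by $Ck$.

For $v\in C_c^\infty(|\xi|<3)$ and $\varsigma>0$ we have the elementary Carleman estimate
$$\varsigma\|e^{\varsigma\xi_1}v\|_{L^2}\le C\|e^{\varsigma\xi_1}\Delta v\|_{L^2}.$$
Indeed, the conjugated operator is $(\Delta+\varsigma^2)-2\varsigma\partial_1$. Its symmetric and skew parts commute, and Poincaré's inequality applies to $\partial_1$.

Apply this estimate to $v_i$ times a cutoff that equals one for $|\xi|\le2$, with $\varsigma$ a large multiple of $k$. The term containing $\Delta v_i$ is absorbed, and we get $\|v_i\|_{H^1(S)}\ge e^{-Ck}$. By (A.1) and Cauchy's estimate, $|v_i|\ge e^{-C'k}$ on at least half of $S$. Averaging over $S$ yields a point $\xi^*$ where this inequality holds for at least $k+1$ indices. We label them $i=0,\dots,k$.

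*Step 3: the source.* For $\phi=\sum_{i=0}^kc_i\beta v_i/(\tau_iv_i(\xi^*))$ we have
$$\big(\Phi(I+t\beta\Phi)^{-1}\phi\big)(\xi^*)=\sum_{i=0}^k\frac{c_i}{1+t\tau_i}.$$
The required expansion is therefore the Vandermonde system
$$\sum_{i=0}^kc_i(-a_i)^l=\binom{k-m}{l}(\log k)^{2l/d},\qquad0\le l\le k.$$
By (A.5) and the computation in (A.4), the inverse matrix is bounded by $C^k$. The bound for $\phi$ follows. □

**Proof of Lemma 4.4.** Write $n=n_k$, $R=R_k$, $M=L^N$ and $\mathcal J=[r_0/4,r_0/2]$.

*Step 1: the radius as a complex variable.* On $B\times B$, the distribution kernel of $G-\Phi$ is symmetric and harmonic in the first variable. It is therefore jointly harmonic, and hence real analytic.

In the cell coordinates $x=x_\alpha+r\xi$, the map from densities $r^{-2}q_{\alpha'}(\xi')$ to their potentials under $G$ thus has the kernel
$$\delta_{\alpha\alpha'}\Big(\Phi(\xi-\xi')-\frac{\delta_{d2}}{2\pi}z\Big)+r^{d-2}\,\Theta_{\alpha\alpha'}(r\xi,r\xi'),\qquad z=\log r. \tag{A.6}$$
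Here $\delta_{\alpha\alpha'}$ and $\delta_{d2}$ are Kronecker symbols, and the $\Theta_{\alpha\alpha'}$ are holomorphic near the origin. Choose $r_0\le1/4$ so small that the balls $x_\alpha+5r_0\mathbb B$ are disjoint and lie in $B$. We also require the last term in (A.6) to be bounded and holomorphic for complex $|r|<r_0$ and $|\xi|,|\xi'|\le4$.

We now treat $r$ and $z$ as independent complex variables. Let $\mathcal G(r,z)$ be the operator with kernel (A.6). It maps $L^2(\mathbb B)^M$ boundedly into $H^2(\mathbb B)^M$. Hence $s_j(\mathcal G)\le Cj^{-2/d}$, uniformly for $|r|<r_0$ and bounded $z$.

Put $\mathcal B(u)=\operatorname{diag}((\alpha\cdot u)\beta)$ and $\boldsymbol\phi=(\phi,\dots,\phi)$, and define
$$F_{\alpha,\mu}(w;r,z)=w^\mu\int\big[\mathcal G\operatorname{Adj}(\mathcal B(Rw)\mathcal G)\boldsymbol\phi\big]_\alpha(\xi^*+r\zeta)\,d\pi_\mu(\zeta).$$
The outer $\mathcal G$ is evaluated by (A.6) at $\xi^*+r\zeta$, where its kernel is holomorphic.

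For real $r>0$ and $z=\log r$ this is (4.4), because $\mathcal B(u)\mathcal G$ and $G(u\cdot b^0)$ have the same nonzero eigenvalues with multiplicities. By Lemmas 2.1 and 4.3, $|F_{\alpha,\mu}|\le k^{o(k)}$ for $|w|\le1$, $|r|<r_0$ and bounded $z$. The coefficient of $z$ in $\mathcal B\mathcal G$ has rank at most $M$, and its trace is zero because $\int\beta=0$. So $F_{\alpha,\mu}$ is a polynomial in $z$ of degree at most $M+1$.

*Step 2: the value $r=0$.* Here (A.6) differs from $\delta_{\alpha\alpha'}\Phi$ by constant kernels, which annihilate odd functions. The cells therefore decouple, and Lemma 4.3 gives
$$F_{\alpha,\mu}(w;0,0)=\det\nolimits_2(I+\mathcal B(Rw)\mathcal G)\;w^\mu(1+\alpha\cdot w)^{k-m}+O(|w|^{k+1}).$$

The polynomials $w^\mu(1+\alpha\cdot w)^{k-m}$ span all polynomials of degree at most $k$. To see this, let a linear functional $\mathcal L$ annihilate them. Then the polynomial $a\mapsto\mathcal L((1+a\cdot w)^k)$ has degree at most $k$ and vanishes on $\mathcal A$ with all derivatives of order at most $m$. Tensor Hermite interpolation, with multiplicity $\lfloor k/L\rfloor+1$ in each variable, shows that it is zero. Hence $\mathcal L=0$.

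These spanning polynomials have integer coefficients. We can thus select $n$ of them whose coefficient matrix has a determinant of modulus at least one. Multiplication by a power series with constant term one does not change this determinant. Let $\Xi(r,z)$ be the $n\times n$ matrix of Taylor coefficients of the selected $F_{\alpha,\mu}$, and let $P=\det\Xi$. Then
$$|P(0,0)|\ge1,\qquad\|\Xi\|\le k^{o(k)},\qquad\deg_zP\le(M+1)n, \tag{A.7}$$
where the norm bound is uniform for $|r|<r_0$ and bounded $z$.

*Step 3: return to $z=\log r$.* Suppose the assertion fails for infinitely many $k$. Then, for every $r\in\mathcal J$, more than $\delta n$ singular values of $\Xi(r,\log r)$ are below $k^{-\delta k}$. By (A.7) and Cauchy's estimate, they stay below $k^{-\delta k+o(k)}$ for $|z-\log r|\le k^{-\delta k}$. On this disc, $|P|\le k^{-\delta^2kn+o(kn)}$. Consequently, $P_i=\partial_z^iP/i!$ satisfies
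$$|P_i(r,\log r)|\le k^{-\delta^2kn/2+o(kn)}\quad\text{for }r\in\mathcal J,\quad0\le i<q:=\lceil\delta n/2\rceil.$$

The functions $z\mapsto P_i(e^z,z)$ are holomorphic for $\operatorname{Re}z<\log r_0$. On bounded subsets of this half-plane they are at most $k^{o(kn)}$. Fix an integer $l_0>2(M+1)/\delta$. By (A.1) there is $c>0$, independent of $k$, such that for large $k$
$$|P_i(r,z_l)|\le k^{-ckn},\qquad z_l=\log r+2\pi\mathrm il,\quad0\le l<l_0,\quad i<q,\quad r\in\mathcal J.$$

Since $l_0q>\deg_zP$, the rational function $P(r,z)/\prod_l(z-z_l)^q$ is the sum of its principal parts at the $z_l$. Their coefficients are bounded by $C^nk^{-ckn}$, by Cauchy's estimate. It follows that $|P(r,0)|\le C^nk^{-ckn}$ for $r\in\mathcal J$. Another application of (A.1), now in $r$, gives $|P(0,0)|\le k^{-c'kn}$ with $c'>0$. This contradicts (A.7). □

**Proof of Proposition 4.2.** It suffices to obtain the bound $k^{-3\delta k}$, since $\delta$ is arbitrary. Set
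$$p_i=2k^2(k+1)^{i-1}\quad(1\le i\le N),\qquad A=k^{-(N+2)s},\qquad C_1=(N+2)s+2N+5.$$
Fix $L>NC_1/\delta$, so that $C_1m\le\delta k$.

*Step 1: the measures $\pi_\mu$.* Let $(\varrho,\vartheta)$ be polar coordinates for $(\zeta_1,\zeta_2)$. Choose a nonzero $\chi\in C_c^\infty(\mathbb B\setminus\{\varrho=0\})$ that is independent of $\vartheta$ and satisfies $\chi\ge0$ and $-\Delta\chi\le C\chi$. One example is $e^{-1/v}$ on $\{v>0\}$, extended by zero, where $v=\frac1{16}-(\varrho-\frac12)^2-\zeta_3^2$. The term $\zeta_3^2$ is omitted for $d=2$.

For $q\ge1$ and smooth compactly supported $v$ that is independent of $\vartheta$ and vanishes near $\varrho=0$, define $\Phi_q$ by
$$\Phi(ve^{\pm\mathrm iq\vartheta})=(\Phi_qv)e^{\pm\mathrm iq\vartheta}.$$
Then $(-\Delta+q^2\varrho^{-2})\Phi_qv=v$, and $\Phi_qv$ vanishes at $\varrho=0$ and at infinity. By the maximum principle, $\Phi_q$ preserves positivity. Since $-\Delta\chi^j\le Cj\chi^j$, the same principle gives
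$$\Phi_q\chi^j\ge\frac{\chi^j}{C(j+q^2)}. \tag{A.8}$$

Put $\psi_0=\chi$. For $|\mu|=j\ge1$ put
$$\psi_\mu=\sum\chi\Phi_{q_1}\chi\Phi_{q_2}\cdots\chi\Phi_{q_j}\chi,\qquad q_l=p_{i_1}+\dots+p_{i_l}.$$
The sum runs over all sequences $(i_1,\dots,i_j)$ in which each index $i$ occurs $\mu_i$ times. We have $q_l\le Ck^{N+2}$, so (A.8) yields
$$\int\psi_\mu\,d\zeta\ge k^{-(2N+5)m-o(k)}\quad\text{for }|\mu|\le m. \tag{A.9}$$
Let $\pi_\mu$ be the probability measure with density proportional to $\psi_\mu$, and take $r$ from Lemma 4.4.

*Step 2: the shape functions.* Consider the balls
$$B_\alpha'=\{x_\alpha+r\xi^*+r^2\zeta:\zeta\in\mathbb B\}.$$
They lie in $B$, at distance at least $r/2$ from the cells and from each other. On each of them put
$$b_i^1=Ar^{-4}\chi(\zeta)e^{\mathrm ip_i\vartheta},$$
and put $b^1=0$ elsewhere. With $b=b^0+b^1$ we have $\|b\|_{C^s}\le C$ and $\|f\|_{C^s}\le k^{o(k)}$.

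Let $\Sigma$ be the union of the cells and the balls $B'_\alpha$. The data are supported in $\Sigma$. Hence $D$ and $Y|_\Sigma$ depend only on the compression $G_\Sigma$ of $G$ to $L^2(\Sigma)$.

Decompose $L^2(\Sigma)=\bigoplus_{l\in\mathbb Z}H_l$. Here $H_l$ consists of the functions on the balls $B'_\alpha$ whose angular frequencies lie in $[(2l-1)k^2,(2l+1)k^2)$. The space $H_0$ contains in addition all functions on the cells. Let $\Pi$ be the orthogonal projection onto $H_0$.

Write $G_\Sigma=\Phi'+G'$, where $\Phi'$ acts as $\Phi$ within each $B'_\alpha$ separately. Set
$$G^\sharp=\Phi'+\Pi G'\Pi.$$
The kernel of $G'$ is analytic, uniformly in $k$, in every variable that ranges over a ball $B'_\alpha$. Its angular Fourier coefficients therefore decay exponentially, and
$$\|G_\Sigma-G^\sharp\|_{HS}\le Ce^{-ck^2}.$$
By Lemma 2.1 and Cauchy's estimate on $|u|\le1$, replacing $G_\Sigma$ by $G^\sharp$ changes the Taylor coefficients of $Y|_\Sigma$ and $Y^0|_\Sigma$ by at most $k^{o(k)}e^{-ck^2}$.

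*Step 3: exact computation with $G^\sharp$.* In this step all quantities are formed with $G^\sharp$. Both $G^\sharp$ and $b^0$ preserve every $H_l$. For $l\ne0$ we have $G^\sharp=\Phi'$ and $b^0=0$ on $H_l$. Multiplication by $b_i^1$ raises $l$ by $(k+1)^{i-1}$.

In the expansion of $\operatorname{tr}(G^\sharp\,u\cdot b)^j$, $j\ge2$, every term containing $b^1$ therefore has trace zero. Hence $D=D^0$. Moreover, $y^0\in H_0$, and substitution in the state equation shows that
$$y=\sum_{j\ge0}\big(-\Phi'\,(u\cdot b^1)\big)^jy^0\quad\text{for small }u.$$

Define
$$\mathcal L_{\alpha,\mu}v=\int v(x_\alpha+r\xi^*+r^2\zeta)\,\chi(\zeta)\,e^{-\mathrm i(\mu\cdot p)\vartheta}\,d\zeta .$$
This functional sees only the space $H_l$ with $l=\sum_i\mu_i(k+1)^{i-1}$. Among multi-indices of length at most $k$, this number determines $\mu$. Thus, up to degree $k$, only the terms of the series with exactly $\mu_i$ factors $b^1_i$ for each $i$ contribute.

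In the coordinate $\zeta$, the factor $r^{-4}$ cancels the scaling of $\Phi$ on nonzero angular frequencies. Moving the operators onto the test function produces $\psi_\mu$, and we obtain
$$\mathcal L_{\alpha,\mu}Y(R_kw)=(-AR_k)^{|\mu|}\Big(\int\psi_\mu\,d\zeta\Big)F_{\alpha,\mu}(w)+O(|w|^{k+1}). \tag{A.10}$$

*Step 4: conclusion.* Divide each $\mathcal L_{\alpha,\mu}$ by the scalar factor in (A.10), and collect the resulting functionals in an operator $\mathbf L$. By (A.9) and $R_k\ge1$,
$$\|\mathbf L\|\le k^{C_1m+o(k)}\le k^{\delta k+o(k)}.$$
For the true operator $G$, Steps 2 and 3 give
$$\|\mathbf LX_k-\mathbf F\|\le k^{Ck}e^{-ck^2}.$$
By Lemma 4.4, at least $(1-\delta)n_k$ singular values of $X_k$ are therefore at least $k^{-2\delta k-o(k)}$.

Finally, divide $b$ by a constant and $f$ by a factor $k^{o(k)}$, so that $\|(b,f)\|_{C^s}\le1$. By homogeneity, this multiplies each column of $X_k$ by a scalar of size at least $k^{-o(k)}$. For large $k$, the singular values in question remain at least $k^{-3\delta k}$. □
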